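# Learning Bounded Multilinear Forms and Other Functions of Independent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded multilinear forms on infinite dimensional Hilbert spaces cannot be learned under arbitrary input distributions. We show that they become learnable when their $M$ arguments are independent, and we determine the minimax rates. With $N$ examples these are $N^{-1/(M+1)}$ in regression and $N^{-1/(2M)}$ under the absolute loss. A kernel method attains both, although the target need not belong to the tensor product space. We also find the exact exponents for $L_p$ and Schatten spaces. The main tool is an approximate representer theorem that holds for any bounded class on a product domain. It characterizes learnability under independent or nearly independent factors. It also gives worst-case rates, optimal up to logarithms, in terms of fat-shattering dimensions along lines.

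## 1 Introduction

Inputs made of several factors, such as a user, an item and a context, have been studied along two lines of research. The first models the predictor as an operator or a tensor and controls its spectrum [1, 19]. Its distribution-free guarantees require spectral decay: Schatten balls of operators are learnable [20, 18], whereas the operator norm ball is not [18]. The second assumes that the factors are independent. A family of sets can then be handled through its VC dimension along axis-parallel lines [9, 16, 11]. Holzman, Moran and Shlimovich [15] showed that this dimension also characterizes uniform laws of large numbers under approximate independence, and raised the question of quantitative bounds. To our knowledge the optimal rates in this setting have remained open even for sets, and no rates were available for bounded multilinear forms. This paper determines both.

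Our starting point is the representer theorem of Signoretto, De Lathauwer and Suykens [19]. It expands the solution of a spectrally penalized problem over the Cartesian grid generated by the observed values of each factor. Its proof replaces one mode at a time by an empirical counterpart, and no step increases the complexity seen by the other modes. We show that an approximate version of this argument needs neither a penalty nor a Hilbert space. Random grids and mode-by-mode arguments have been used for sets in [9, 16, 11, 14, 15]. We also borrow empirical covers from [8] and the separate estimation of the links of a chain from [5]. What is new is the use of grids of a different shape at each scale of function values, the sharp rates that result, and the matching lower bounds.

Section 2 introduces fibre dimensions and nearly independent factors. Section 3 states the problem and its special cases. Section 4 contains the representer theorem and the optimal rates. Section 5 gives an efficient method for Hilbert spaces, and Section 6 concludes. Proofs are collected in the appendices.

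## 2 Function Classes on Product Domains

### 2.1 Preliminaries

We write $[k]=\{1,\dots,k\}$. Throughout, $M\ge2$, $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_M$, and $\mathcal F$ is a nonempty class of functions from $\mathcal X$ to $[-1,1]$. A generic input is $x=(x^{(1)},\dots,x^{(M)})$. We make the usual measurability assumptions of empirical process theory, and Banach spaces are real and separable. Constants $c,C$ are absolute unless stated otherwise. The symbol $\lesssim$ hides a factor $C_M(\log N)^{C_M}$, where $N\ge2$ is the number of examples and $C_M$ depends only on $M$.

A class $\mathcal G$ *$\gamma$-shatters* the points $z_1,\dots,z_d$ if there are thresholds $t_i$ such that, for every $s\in\{\pm1\}^d$, some $g\in\mathcal G$ satisfies $s_i(g(z_i)-t_i)\ge\gamma$ for all $i$. The supremum of such $d$ is the fat-shattering dimension $\mathrm{fat}_\gamma(\mathcal G)$.

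### 2.2 Fibres and Fibre Dimensions

Fixing all factors but the $m$th at a value $z$ turns $f$ into a function $f(\cdot,z)$ on $\mathcal X_m$. This *fibre* is a column of the $m$-mode unfolding of $f$. Let $\mathcal F_{m,z}=\{f(\cdot,z):f\in\mathcal F\}$.

**Definition 1** (fibre dimensions). *For $0<\gamma\le1$,*
$$d_m(\gamma):=\max\Big\{1,\ \sup_z\mathrm{fat}_\gamma(\mathcal F_{m,z})\Big\},\qquad D(\gamma):=\prod_{m\in[M]}d_m(\gamma).$$

### 2.3 Nearly Independent Factors

For a distribution $P$ on $\mathcal X$, denote its marginals by $\mu_m$ and their product by $\mu$.

**Definition 2** (dependence modulus). *A modulus is a continuous, concave, nondecreasing function $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. The family $\mathcal P_\omega$ consists of all $P$ such that $P(A)\le\omega(\mu(A))$ for every event $A$.*

This quantifies the absolute continuity assumption of [15]. The modulus $\omega(t)=t$ gives exactly the product distributions, which belong to every $\mathcal P_\omega$. For $\kappa\ge1$, the modulus $\omega_\kappa(t)=\min\{1,\kappa t\}$ gives the distributions with $P\le\kappa\mu$. The marginals are always arbitrary and unknown.

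## 3 Learning with Independent Factors

### 3.1 Bounded Multilinear Forms: an Example

Let $\mathcal X_m$ be the unit ball of an infinite dimensional Hilbert space, and let $\mathcal F$ consist of all $M$-linear forms bounded by one on $\mathcal X$. For any signs $s_i$, the form $\sum_i s_i\prod_m\langle x^{(m)},e_i\rangle$ belongs to $\mathcal F$. The infinite diagonal $\{(e_i,\dots,e_i)\}$ is therefore shattered with margin one.

Independence does not restore uniform convergence. If each factor is uniform on $k\gg N^2$ basis vectors, the sample typically has no repeated coordinate, and it is shattered in the same way. On the other hand, every fibre is a linear functional of norm at most one, so $d_m(\gamma)\le\gamma^{-2}$.

### 3.2 Main Problem Formulation

A learner knows $\mathcal F$ and $\omega$. It receives $N$ independent copies of $(x,y)$, where $x\sim P\in\mathcal P_\omega$ and $|y|\le1$, and returns any function $\hat f$. In contrast with high-arity learning [11], the other combinations of the observed factor values are not labelled.

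With $L(f)=\mathbb E|f(x)-y|$, the *agnostic* and *regression* risks are
$$\mathcal E_N:=\inf_{\hat f}\sup\Big(\mathbb E L(\hat f)-\inf_{f\in\mathcal F}L(f)\Big),\qquad \mathcal R_N:=\inf_{\hat f}\sup\ \mathbb E\|\hat f-f^*\|^2_{L_2(P)}.$$
The first supremum is over all such laws of $(x,y)$. The second is over those for which $f^*=\mathbb E[y\mid x]$ belongs to $\mathcal F$. The problem is to determine when these risks vanish, and how fast.

### 3.3 Some Special Cases

Table 1 lists the answers for independent factors.

Table 1: Optimal rates. The first two rows hold up to constants, the others up to logarithms.

| class | $\mathcal E_N$ | $\mathcal R_N$ |
|---|---|---|
| bounded forms on Hilbert spaces | $N^{-1/(2M)}$ | $N^{-1/(M+1)}$ |
| unfoldings in the Schatten-$p$ ball, $p\ge2$, with $\alpha=1-\frac{1-2/p}{M}$ | $N^{-\alpha/2}$ | $N^{-\alpha/(1+\alpha)}$ |
| bounded forms on $L_{r_1}\times\cdots\times L_{r_M}$, with $Q=\sum_m\max\{2,\frac{r_m}{r_m-1}\}$ | $N^{-1/Q}$ | $N^{-2/(Q+2)}$ |
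| worst class with $D(\gamma)=O(\gamma^{-Q})$ | $N^{-1/\max\{M,Q\}}$ | $N^{-2/\max\{2M,Q+2\}}$ |

The second row concerns multilinear spectral penalties in the sense of [19]. For $M=2$ its agnostic rate is $N^{-1/4-1/(2p)}$. Without independence, diagonal forms rule out any rate faster than $N^{-1/p}$.

## 4 Characterization of the Optimal Rates

### 4.1 Finite Representation on a Grid

For arbitrary input distributions the answer is classical.

**Theorem 1** (classical characterization [2, 7]). *A bounded class is agnostically learnable under all distributions if and only if $\mathrm{fat}_\gamma(\mathcal F)<\infty$ for every $\gamma>0$.*

With independent factors the following result takes the place of uniform convergence. For $n\ge2$ set
$$b=\frac1{32M},\qquad\Lambda=C_M\log^2n,\qquad\Gamma=\{2^{-i}:0\le i\le\log_2n\},$$
where $C_M$ is sufficiently large.

**Theorem 2** (approximate representer theorem). *Draw $n$ points from each $\mu_m$, all independently, and let $G$ be the Cartesian product of the $M$ samples. For every $H\in[1,n/\Lambda]$ one can construct from $G$ a partition $\Pi_H$ of $\mathcal F$ with the following properties.*

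1. *The cell of $f$ depends only on the values of $f$ on $G$, and $\log|\Pi_H|\le\Lambda^{M+1}H$.*
2. *With probability at least $1-n^{-2}$, all $f,g$ in a common cell and all $\gamma\in\Gamma$ satisfy*
$$\mu(|f-g|>\gamma)\le\rho_H(\gamma):=\min\Big\{1,\big(D(b\gamma)/H\big)^{1/(M-1)}\Big\}.\tag{1}$$

*Proof.* Appendix B.2. □

The proof applies to each mode a variant of the relative margin bound of [6].

**Lemma 1.** *Let $\mathcal G$ be a class of $[-1,1]$-valued functions, and let $\hat\nu$ be the empirical measure of $k$ independent draws from $\nu$. Fix $t\ge0$ and $\eta,\delta\in(0,1)$, and put $d=\max\{1,\mathrm{fat}_{\eta/4}(\mathcal G)\}$. With probability at least $1-\delta$, every $h\in\mathcal G-\mathcal G$ satisfies*
$$\nu(|h|>t+4\eta)\le4\hat\nu(|h|>t)+\frac{C\big(d\log^2(4k/\eta)+\log(1/\delta)\big)}k.$$

*Proof.* Appendix B.1. □

**Corollary 1.** *For every modulus, $\mathcal E_N\to0$ if and only if $D(\gamma)<\infty$ for all $\gamma$.*

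*Proof.* Appendix B.3. □

### 4.2 Matching Upper and Lower Bounds

The dependence among the factors enters through the function
$$r(u):=\sup_{0<t\le1}\min\{\omega(t),\,u\,t^{1-M}\},\qquad r(\infty):=1.\tag{2}$$
It is nondecreasing, satisfies $r(au)\le a\,r(u)$ for $a\ge1$, and is at least $\min\{1,u^{1/M}\}$. For $\omega_\kappa$ it equals $\min\{1,(\kappa^{M-1}u)^{1/M}\}$. Define
$$\Phi_N:=\sup_{0<\gamma\le1}\gamma\,r\Big(\frac{D(\gamma)}N\Big),\qquad\Psi_N:=\sup_{0<\gamma\le1}\gamma^2\,r\Big(\frac{D(\gamma)}{\gamma^2N}\Big).$$

**Theorem 3** (optimal rates). *Fix a modulus.*

1. *Every class satisfies $\mathcal E_N\lesssim\Phi_N$ and $\mathcal R_N\lesssim\Psi_N$, with learners that return members of $\mathcal F$. Moreover, let $\ell(t,y)$ be any loss that is $1$-Lipschitz in $t$ and has $|\ell(0,y)|\le1$. There is an estimator $\hat L$ such that*
$$\mathbb E\sup_{f\in\mathcal F}\big|\hat L(f)-\mathbb E\,\ell(f(x),y)\big|\lesssim\Phi_N.\tag{3}$$
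2. *Prescribe any nonincreasing functions $d_m:(0,1]\to\{1,2,\dots\}$, and compute $\Phi_N,\Psi_N$ from them. Some class with fibre dimensions at most $d_m$ has $\mathcal E_N\ge c\,\Phi_N$ and $\mathcal R_N\ge c\,\Psi_N$ for all $N$.*

*Proof.* Appendices B.4 and B.6. □

All our lower bounds use the following form of Assouad's method.

**Lemma 2.** *Suppose that $P\in\mathcal P_\omega$ gives mass $w/|S|$ to each point of a finite set $S$, and let $0<\gamma\le1$. Suppose that, for at least $7/8$ of the vectors $\sigma\in\{\pm1\}^S$, some member of $\mathcal F$ equals $\gamma\sigma\mathbf 1_S$ almost surely. Then:*

1. *if $wN\le|S|/8$, then $\mathcal E_N\ge\gamma w/8$;*
2. *if $\gamma^2wN\le|S|/8$, then $\mathcal R_N\ge\gamma^2w/8$.*

*Proof.* Appendix B.5. □

### 4.3 Multilinear Forms on Banach Spaces

A Banach space $B$ has *type* $p\in(1,2]$ if, for random signs $s_i$ and some constant $K$, one always has $\mathbb E\|\sum_is_iz_i\|\le K(\sum_i\|z_i\|^p)^{1/p}$. Type governs the learnability of linear functionals [12, 17]; see also [4].

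We say that the type $p$ is *attained* if the spaces $\ell_p^k$ are uniformly complemented in $B$. This means that there are linear maps $V_k:\ell_p^k\to B$ and $W_k:B\to\ell_p^k$ with $W_kV_k=I$, $\|V_k\|\le1$ and $\sup_k\|W_k\|<\infty$. For $1<r<\infty$, infinite dimensional $L_r$ spaces and Schatten-$r$ classes have attained type $\min\{r,2\}$.

**Theorem 4.** *Let $B_m$ have type $p_m$, and put $Q=\sum_mp_m/(p_m-1)$. Let $\mathcal F$ consist of the $M$-linear forms bounded by one on the product of the unit balls, and let $\omega=\omega_\kappa$. Then*
$$\mathcal E_N\lesssim N^{-1/Q},\qquad\mathcal R_N\lesssim N^{-2/(Q+2)}.$$
*If every type is attained, then $\mathcal E_N\ge cN^{-1/Q}$ and $\mathcal R_N\ge cN^{-2/(Q+2)}$. The constants depend on $M$, $\kappa$ and the spaces.*

*Proof.* Appendix B.7. □

### 4.4 Link with Uniform Laws of Large Numbers

For indicator functions, Theorem 3 gives a quantitative form of the characterization in [15].

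**Corollary 2.** *Suppose that a family of sets has VC dimension at most $g_m\ge1$ on every line in direction $m$. Then it can be learned agnostically, and all its probabilities can be estimated simultaneously, with expected error $\lesssim r(g_1\cdots g_M/N)$. For some such family, learning has error at least $c\,r(g_1\cdots g_M/N)$. If $\omega(1/4)=1$, the same is true of estimation.*

*Proof.* Appendix B.8. □

Under $P\le\kappa\mu$, the worst-case sample complexity of learning is therefore $\kappa^{M-1}g_1\cdots g_M/\varepsilon^M$, up to logarithms. For $\kappa\ge4$ this is also the sample complexity of estimation.

## 5 Algorithmical Aspects

The learners of Theorem 3 enumerate cells and are not efficient. For Hilbert spaces we can remove both this defect and the logarithms.

### 5.1 Approximation from the Tensor Product Space

Let $\mathcal X_m$ be the unit ball of an infinite dimensional Hilbert space $\mathcal H_m$. Let $\boldsymbol{\mathcal H}=\otimes_m\mathcal H_m$, with reproducing kernel $\boldsymbol k(x,x')=\prod_m\langle x^{(m)},x'^{(m)}\rangle$. Write $M_m(f)$ for the $m$-mode unfolding of a form $f$, an operator from $\otimes_{j\ne m}\mathcal H_j$ to $\mathcal H_m$ [19]. We consider two kinds of classes, each with an exponent $\alpha$:

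- all forms bounded by one on $\mathcal X$, with $\alpha=1/M$;
- for $2\le p\le\infty$, the forms with Schatten norms $\max_m\|M_m(f)\|_p\le1$, with $\alpha=1-(1-2/p)/M$.

**Proposition 1.** *Let $f$ belong to one of these classes. For every product measure $\mu$ and every $\tau>0$, some $g\in\boldsymbol{\mathcal H}$ satisfies*
$$\|f-g\|^2_{L_2(\mu)}+\tau\|g\|^2_{\boldsymbol{\mathcal H}}\le\tau^\alpha.$$

*Proof.* Appendix B.9. □

### 5.2 Kernel Gradient Descent

**Algorithm 1.** Set $g_1=0$. For $n\in[N]$, compute the residual $\xi_n=g_n(x_n)-y_n$ and update as follows:

- for regression, $g_{n+1}=g_n-\eta\,\xi_n\boldsymbol k_{x_n}$ with $\eta=\frac12N^{-\alpha/(1+\alpha)}$;
- for the absolute loss, $g_{n+1}=g_n-\eta\,\mathrm{sign}(\xi_n)\boldsymbol k_{x_n}$ with $\eta=N^{-\alpha/2}$.

Return $\hat f=\frac1N\sum_{n\in[N]}g_n$.

This is the classical online gradient method [10]. It needs $O(MN^2)$ evaluations of the factor kernels.

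**Theorem 5.** *For the classes of Section 5.1 and $\omega=\omega_\kappa$,*
$$c_MN^{-\alpha/2}\le\mathcal E_N\le2\sqrt\kappa\,N^{-\alpha/2},\qquad c_MN^{-\alpha/(1+\alpha)}\le\mathcal R_N\le5\kappa\,N^{-\alpha/(1+\alpha)},$$
*where $c_M>0$ depends only on $M$. Algorithm 1 attains the upper bounds.*

*Proof.* Appendix B.10. □

## 6 Conclusion

We have shown that fibre dimensions characterize learnability under nearly independent factors, and that their product determines the worst-case rate. For bounded multilinear forms on the classical spaces this gives the exact minimax exponents.

The results have three limits. Theorem 3 is sharp only up to logarithms, so it is uninformative when the rate is itself logarithmic. Its lower bound concerns the worst class with given fibre dimensions, and individual classes can be easier. Finally, the lower bound of Theorem 4 requires attained type, because multilinear forms need not extend from uncomplemented subspaces.

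## A Two Standard Tools

**Covering numbers** ([2]; [3, Theorem 12.8]). Let $\mathcal G$ be $[-1,1]$-valued and $0<\eta\le1$. On any $k$ points, $\mathcal G$ has an $\eta$-cover in the supremum norm whose size $\mathcal N$ satisfies
$$\log\mathcal N\le C\max\{1,\mathrm{fat}_{\eta/4}(\mathcal G)\}\log^2(2k/\eta).\tag{4}$$

**Least squares over a finite class** [13, Theorem 7.1]. Let $\mathcal G$ be finite and $[-1,1]$-valued, and let $|y|\le1$. The least squares estimator from $n$ examples satisfies
$$\mathbb E\|\hat f-f^*\|^2_{L_2(P)}\le2\min_{g\in\mathcal G}\|g-f^*\|^2_{L_2(P)}+\frac{C(1+\log|\mathcal G|)}n.\tag{5}$$

## B Proofs

### B.1 Proof of Lemma 1

Write the last term of the claim as $u/k$, where $u\ge32$. Suppose that some $h$ violates the claim, and put $p=\nu(|h|>t+4\eta)$. Then $kp>u$. By Chebyshev's inequality, with probability at least $1/2$ an independent ghost sample has at least $3kp/4$ points where $|h|>t+4\eta$.

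On the $2k$ points, (4) provides a $2\eta$-cover of $\mathcal G-\mathcal G$ of size at most $\mathcal N^2$. If $v$ covers $h$, then on these points
$$\{|h|>t+4\eta\}\subseteq\{|v|>t+2\eta\}\subseteq\{|h|>t\}.$$
Let $A$ and $A'$ count the original and the ghost points in the middle set. Then $A'>3A+3u/4$, so that $A+A'\ge3u/4$ and $A'-A>(A+A')/2$.

Now swap each original point with its ghost independently with probability $1/2$. This preserves the joint law, the cover and $A+A'$. For fixed $v$, the difference $A'-A$ is a sum of at most $A+A'$ random signs. By Hoeffding's inequality the event above has probability at most $e^{-3u/32}$. The claim thus fails with probability at most $2\mathcal N^2e^{-3u/32}\le\delta$. □

### B.2 Proof of Theorem 2

We construct one partition for each $\gamma\in\Gamma$ with $\rho:=\rho_H(\gamma)<1$, and let $\Pi_H$ be their common refinement. Fix such a $\gamma$ and set
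$$\eta=\frac\gamma{8M},\qquad d_m=d_m(b\gamma),\qquad k_m=\lfloor\Lambda d_m/\rho\rfloor.$$
Here $\eta/4=b\gamma$ and $\prod_md_m=H\rho^{M-1}$. It follows that $\rho\ge1/n$ and $d_m/\rho\le H$, so $k_m\le n$. Let $\hat\mu_m$ be the empirical measure of the first $k_m$ points of the $m$th sample, and let $G_\gamma\subseteq G$ be the corresponding subgrid.

*The partition.* The subgrid consists of at most $\prod_{m\ge2}k_m$ lines in direction $1$. On each line fix an ordered $\eta$-cover as in (4). Label $f$ by the first element that covers it on each line. Functions with the same label differ by at most $2\eta\le\gamma/2$ on $G_\gamma$. The logarithm of the number of labels is at most
$$\Lambda d_1\prod_{m\ge2}k_m\le\Lambda^M\rho^{1-M}\prod_md_m=\Lambda^MH.$$
Since $|\Gamma|\le\Lambda$, the first claim follows.

*Good lines.* Put $t_m=\gamma-4m\eta$, so that $t_0=\gamma$ and $t_M=\gamma/2$. Apply Lemma 1 to $\mathcal F_{m,z}$ and $\hat\mu_m$, with $t=t_m$ and $\delta=(2\cdot4^MM|\Gamma|n^3)^{-1}$. For $C_M$ large enough, its last term is at most $4^{-M}\rho/2$. Call $z$ *bad* if the conclusion fails.

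Each fixed $z$ is bad with probability at most $\delta$. The measure
$$\zeta_m=\hat\mu_1\otimes\cdots\otimes\hat\mu_{m-1}\otimes\mu_{m+1}\otimes\cdots\otimes\mu_M$$
is independent of the $m$th sample, so the expected $\zeta_m$-mass of the bad set is at most $\delta$. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$ this mass is at most $4^{-M}/(2n)\le4^{-M}\rho/2$ for all $m$ and $\gamma$. We work on this event.

*One mode at a time.* Let $\nu_m=\hat\mu_1\otimes\cdots\otimes\hat\mu_m\otimes\mu_{m+1}\otimes\cdots\otimes\mu_M$, so that $\nu_0=\mu$. For $h=f-g$ with $f,g\in\mathcal F$, integration over $z\sim\zeta_m$ gives
$$\nu_{m-1}(|h|>t_{m-1})\le4\nu_m(|h|>t_m)+4^{-M}\rho.$$
If $f$ and $g$ have the same label, then $\nu_M(|h|>\gamma/2)=0$. Iterating, we obtain
$$\mu(|h|>\gamma)\le\sum_{m\in[M]}4^{m-1-M}\rho\le\rho.\qquad\square$$

### B.3 Proof of Corollary 1

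Split the examples into $M+1$ groups of size $n=\lfloor N/(M+1)\rfloor$. The $m$th coordinates of the $m$th group, for $m\in[M]$, supply the independent samples of Theorem 2.

Suppose that $D$ is finite. For large $n$ take $H=\sqrt n$, pick one representative per cell, and minimize the empirical risk over the representatives on the last group. By Hoeffding's inequality the estimation error tends to zero, because $\log|\Pi_H|=o(n)$. For any fixed dyadic $\gamma$, with probability tending to one each cell has $L_1(P)$ diameter at most $\gamma+2\omega(\rho_H(\gamma))$, which tends to $\gamma$. These bounds are uniform in $P$, so $\mathcal E_N\to0$.

Suppose instead that $d_m(\gamma)=\infty$. For every $K$, some line contains $K$ points that are $\gamma$-shattered. Their uniform distribution is a product distribution. Label them once and for all with random signs. Averaged over the signs, the best risk in $\mathcal F$ is at most $1-\gamma$. Any learner has expected loss at least one at an unseen point, so its average risk is at least $1-N/K$. Letting $K\to\infty$ gives $\mathcal E_N\ge\gamma$. □

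### B.4 Proof of Theorem 3, Upper Bounds

Split the examples as in B.3. Let $\Phi'$ and $\Psi'$ be defined like $\Phi_n$ and $\Psi_n$, with $D(b\gamma)$ in place of $D(\gamma)$. The properties of $r$ give
$$n^{-1/2}\le\Phi'\le C_M\Phi_N,\qquad n^{-1/2}\le\Psi'\le\min\{1,C_M\Psi_N\}.$$
We may assume $\sqrt n\ge\Lambda$, since otherwise $N$ is bounded in terms of $M$. The failure events below have probability $\lesssim1/n$ and all errors are $\lesssim1$, so these events are negligible.

**Regression.** Take $H=n\Psi'/\Lambda$. Fix $\gamma\in\Gamma$, and put $\rho=\rho_H(\gamma)$ and $u=D(b\gamma)/n$. By the definition of $\Psi'$,
$$\min\{\gamma^2\omega(t),\,ut^{1-M}\}\le\Psi'\quad\text{for all }t\in(0,1].$$
By (1), $u\rho^{1-M}\ge H/n$. At $t=\rho/(2\Lambda)$ the second entry of the minimum is therefore at least $2\Psi'$, so the first is at most $\Psi'$. Concavity gives $\gamma^2\omega(\rho)\le2\Lambda\Psi'$. Two functions in a common cell consequently satisfy
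$$\|f-g\|^2_{L_2(P)}\le\frac4{n^2}+\sum_{\gamma\in\Gamma}4\gamma^2\omega(\rho_H(\gamma))\lesssim\Psi'.$$
Also $\log|\Pi_H|/n\lesssim\Psi'$. Apply (5) on the last group, with one representative per cell.

**Uniform estimation.** Write $L(f)=\mathbb E\,\ell(f(x),y)$ and $J=\lfloor\log_2(n/\Lambda)\rfloor$. For $0\le j\le J$, let $\pi_jf$ be the representative of the cell of $f$ in $\Pi_{2^j}$. Set $\pi_{-1}f=0$ and define the links
$$Z_{j,f}=\ell(\pi_jf(x),y)-\ell(\pi_{j-1}f(x),y).$$
Level $j$ has at most $\exp(2\Lambda^{M+1}2^j)$ distinct links, and they do not depend on the last group.

Let $[z]_a$ denote $z$ clipped to $[-a,a]$. Up to a remainder of magnitude at most $4/n$, each link is the sum over $\gamma\in\Gamma$ of the layers
$$Z^\gamma_{j,f}=[Z_{j,f}]_{4\gamma}-[Z_{j,f}]_{2\gamma}.$$
Fix $j$ and $\gamma$, and abbreviate
$$\rho=\rho_{2^j}(\gamma),\qquad w=\omega(\rho),\qquad s=2^j/n,\qquad u=D(b\gamma)/n.$$
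By (1), $s\le u\rho^{1-M}$. Hence
$$\min\{w,s\}\le r(u).\tag{6}$$

A layer has magnitude at most $2\gamma$, and it is nonzero with probability at most $3w$. For $j=0$ this is trivial, since $w=1$. For $j\ge1$, a nonzero layer requires $|f-\pi_jf|>\gamma$ or $|f-\pi_{j-1}f|>\gamma$. These events have probabilities at most $w$ and $2w$, because $\rho_{2^{j-1}}\le2\rho_{2^j}$. We estimate the mean of the layer in one of two ways.

- If $w<s$, we use the estimate zero. By (6), the error is at most $6\gamma w\le6\gamma r(u)$.
- If $w\ge s$, we use the empirical mean on the last group. By Bernstein's inequality and a union bound, all links simultaneously have error $\lesssim\gamma(\sqrt{ws}+s)\le2\gamma\sqrt{ws}$. Put $t=\rho\sqrt{s/w}\le\rho$. Concavity gives $\omega(t)\ge\sqrt{ws}$, and $M\ge2$ gives $ut^{1-M}\ge s\rho/t=\sqrt{ws}$. Thus $\sqrt{ws}\le r(u)$.

In both cases the error is $\lesssim\Phi'$. Let $\hat L(f)$ be the empirical mean of $\ell(0,y)$ plus the estimates of all $O(\log^2n)$ layers of $f$. By telescoping, it approximates $L(\pi_Jf)$ within $\lesssim\Phi'$, uniformly in $f$.

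At level $J$ we have $s\ge1/(2\Lambda)$, so (6) gives $w\le2\Lambda r(u)$. Therefore
$$|L(f)-L(\pi_Jf)|\le\frac2n+\sum_{\gamma\in\Gamma}2\gamma\,\omega(\rho_{2^J}(\gamma))\lesssim\Phi'.$$
This proves (3). The function $\hat L$ takes finitely many values, and any minimizer has excess risk at most twice the uniform error. □

### B.5 Proof of Lemma 2

For the first claim take $y=\gamma\sigma(x)\mathbf 1_S(x)$. For the second take $y\in\{\pm1\}$ with this conditional mean. Let $\sigma$ and $\sigma'$ differ at one point. The squared Hellinger distance $\int(\sqrt p-\sqrt{p'})^2$ between the laws of one example is $2w/|S|$ in the first case. In the second it is
$$\frac{2w}{|S|}\big(1-\sqrt{1-\gamma^2}\big)\le\frac{2\gamma^2w}{|S|}.$$
Squared Hellinger distance is subadditive over independent examples. Under either hypothesis, the laws of the two samples are therefore within total variation $1/2$.

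It follows that, for uniformly random $\sigma$, any estimator of $\sigma$ errs on an expected fraction at least $1/4$ of $S$. The vectors $\sigma$ not realized in $\mathcal F$ contribute at most $1/8$. Hence the expected fraction is at least $1/8$ for some realized $\sigma$. Apply this to the signs of $\hat f$ on $S$. A wrong sign at $x$ implies $|\hat f(x)-\gamma\sigma(x)|\ge\gamma$, which gives both claims. □

### B.6 Proof of Theorem 3, Lower Bounds

*The class.* For a dyadic $\gamma\le1$ and an integer $k\ge1$, consider the grid $\times_m(\mathbb Z_k\times[d_m(\gamma)])$. Let $S$ be the set of its points whose $\mathbb Z_k$ components sum to zero. Then $|S|=k^{M-1}D(\gamma)$, and every line of the grid in direction $m$ meets $S$ in exactly $d_m(\gamma)$ points.

Let $\mathcal X_m$ be the disjoint union of the $m$th sides of all these grids. Let $\mathcal F$ consist of all functions $\gamma\sigma\mathbf 1_S$, over all grids and signs. A line meets at most one grid, say of scale $\gamma$. On this line, all members of $\mathcal F$ are bounded by $\gamma$ and vanish outside $d_m(\gamma)$ fixed points. The dimension at scale $\gamma'$ is thus zero if $\gamma'>\gamma$, and at most $d_m(\gamma)\le d_m(\gamma')$ otherwise.

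*The distribution.* Fix a dyadic $\gamma$ and $t\in(0,1]$. Put $u=D(\gamma)/N$ for the agnostic risk and $u=D(\gamma)/(\gamma^2N)$ for regression. Set
$$v=\min\{\omega(t),ut^{1-M}\},\qquad k=\Big\lceil\frac1{\min\{t,v/8\}}\Big\rceil,\qquad w=\min\{v/8,\ \omega(1/k)\}.$$
We have $\frac12\min\{t,v/8\}\le1/k\le\min\{t,v/8\}$. Together with the concavity of $\omega$, this gives
$$1/k\le w\le\omega(1/k),\qquad v/16\le w\le uk^{M-1}/8.$$

Let $P$ spread mass $w$ uniformly on $S$ and mass $1-w$ uniformly on the rest of the grid. Its marginals are uniform, so $\mu(S)=1/k$, and its density is largest on $S$. Hence $P(A)\le\psi(\mu(A))$, where $\psi$ interpolates linearly between $(0,0)$, $(1/k,w)$ and $(1,1)$. By concavity $\psi\le\omega$, so $P\in\mathcal P_\omega$.

The inequality $w\le uk^{M-1}/8$ is the hypothesis of Lemma 2. We obtain $\mathcal E_N\ge\gamma v/128$ and $\mathcal R_N\ge\gamma^2v/128$, respectively. Now take suprema over $t$ and $\gamma$. Rounding $\gamma$ down to a dyadic value loses at most a factor of four. □

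### B.7 Proof of Theorem 4

Put $q_m=p_m/(p_m-1)\ge2$. Fibres in direction $m$ lie in the unit ball of $B_m^*$. If they $\gamma$-shatter $z_1,\dots,z_d$, averaging over sign patterns as in [12] gives
$$\gamma d\le\mathbb E\Big\|\sum_is_iz_i\Big\|\le Kd^{1/p_m}.$$
Thus $d\le(K/\gamma)^{q_m}$ and $D(\gamma)=O(\gamma^{-Q})$. Insert this bound in $\Phi_N$ and $\Psi_N$. Since $Q\ge2M$, the resulting suprema are reached, up to constants, at $\gamma=N^{-1/Q}$ and $\gamma=N^{-1/(Q+2)}$. Theorem 3 gives the upper bounds.

For the lower bounds we use an estimate of Kahane–Salem–Zygmund type. Let $t\ge1$ and $k_m=\lceil t^{q_m}\rceil$, and let $\sigma$ be a random sign tensor on $\times_m[k_m]$. The unit ball of $\ell_{p_m}^{k_m}$ lies in the Euclidean unit ball. For vectors in these balls,
$$\|\otimes_mu_m-\otimes_mu'_m\|_2^2\le M\sum_m\|u_m-u'_m\|_2^2.$$
Compare signs with Gaussians and apply the Sudakov–Fernique inequality. With standard Gaussian vectors $g_m\in\mathbb R^{k_m}$, this yields
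$$\mathbb E\sup_{\|u_m\|_{p_m}\le1}\sigma(u_1,\dots,u_M)\le\sqrt{\pi M/2}\,\sum_m\mathbb E\|g_m\|_{q_m}=O(t).$$

Let $V^{(m)}$ and $W^{(m)}$ be the maps of Section 4.3 for $B_m$ and dimension $k_m$. Take $\gamma=c/t$, with $c\le1$ small in terms of the spaces. By Markov's inequality, the form $\gamma\sigma(W^{(1)}\cdot,\dots,W^{(M)}\cdot)$ belongs to $\mathcal F$ for at least $7/8$ of the sign tensors.

This form equals $\gamma\sigma$ on $S=\times_m\{V^{(m)}e_i:i\in[k_m]\}$. The uniform distribution on $S$ is a product distribution, and $|S|\ge t^Q$. Apply Lemma 2 with $w=1$, taking $t=(8N)^{1/Q}$ and $t=(8N)^{1/(Q+2)}$, respectively. □

### B.8 Proof of Corollary 2

For indicators, $D(\gamma)\le g_1\cdots g_M$. The upper bounds follow from Theorem 3, with $\ell(t,y)=t$ for estimation.

For the lower bound on learning, use B.6 with $\gamma=1$ and $d_m=g_m$, and identify $\sigma$ with the set $\{x\in S:\sigma(x)=1\}$. The argument of B.5 applies with the threshold $1/2$ in place of zero.

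For estimation, run B.6 with the modulus $\omega_0(t)=\omega(t/4)$. Since $\omega_0\ge\omega/4$, this changes $r$ by at most a factor of four. Append a sign $s$ to the last factor, and consider the sets
$$A_\sigma=\{(x,s):x\in S,\ s=\sigma(x)\}.$$
Their VC dimensions along lines are still at most $g_m$. Draw $x\sim P$. Let $s=\sigma(x)$ on $S$, and let $s$ be a fair sign elsewhere.

Since $w\le1/8$, each value of $s$ has conditional probability at least $1/4$ given $x^{(M)}$. An event of mass $\theta$ under the product of the new marginals therefore projects onto a set of $\mu$-mass at most $4\theta$. Its probability is thus at most $\omega_0(\min\{1,4\theta\})=\omega(\theta)$, so the new law belongs to $\mathcal P_\omega$.

The probability of $A_{\sigma'}$ is $w$ times the fraction of $S$ on which $\sigma'=\sigma$. If all probabilities are estimated with expected uniform error $\varepsilon$, the $\sigma'$ with the largest estimate is wrong on an expected fraction at most $2\varepsilon/w$. The argument of B.5 gives $\varepsilon\ge w/16$. □

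### B.9 Proof of Proposition 1

For each $m$, choose an orthonormal eigenbasis $(e_i^{(m)})$ of $\mathbb E[x^{(m)}\otimes x^{(m)}]$. Its eigenvalues satisfy $\sum_i\lambda_i^{(m)}\le1$. For a multi-index $\boldsymbol i$ put
$$f_{\boldsymbol i}=f(e^{(1)}_{i_1},\dots,e^{(M)}_{i_M}),\qquad\lambda_{\boldsymbol i}=\prod_m\lambda^{(m)}_{i_m},\qquad\phi_{\boldsymbol i}(x)=\prod_m\langle x^{(m)},e^{(m)}_{i_m}\rangle.$$
The $\phi_{\boldsymbol i}$ are orthonormal in $\boldsymbol{\mathcal H}$. They are also orthogonal in $L_2(\mu)$, with squared norms $\lambda_{\boldsymbol i}$. Project each mode onto its first $k$ basis vectors and let $k\to\infty$. Continuity and bounded convergence show that $f=\sum f_{\boldsymbol i}\phi_{\boldsymbol i}$ in $L_2(\mu)$.

Let $g$ be the finite subsum over $\lambda_{\boldsymbol i}>\tau$. The quantity to be bounded equals
$$\sum_{\boldsymbol i}f_{\boldsymbol i}^2\min\{\lambda_{\boldsymbol i},\tau\}\le\tau^\alpha\sum_{\boldsymbol i}f_{\boldsymbol i}^2\lambda_{\boldsymbol i}^{1-\alpha}.$$
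It remains to show that the last sum is at most one.

For bounded forms, the inequality of arithmetic and geometric means gives
$$\lambda_{\boldsymbol i}^{1-1/M}\le\frac1M\sum_m\prod_{j\ne m}\lambda^{(j)}_{i_j}.$$
In the $m$th term, sum first over $i_m$. We have $\sum_{i_m}f_{\boldsymbol i}^2\le1$, because a fibre has norm at most one. The remaining sum is a product of traces, each at most one.

For the Schatten classes, put $\theta=1-2/p$. Then $\lambda_{\boldsymbol i}^{\theta/M}\le\frac1M\sum_m(\lambda^{(m)}_{i_m})^\theta$. The sums of $f_{\boldsymbol i}^2$ with $i_m$ fixed are the diagonal entries of $M_m(f)M_m(f)^*$. Their $\ell_{p/2}$ norm is at most $\|M_m(f)\|_p^2\le1$. Hölder's inequality, with $2/p+\theta=1$, completes the proof. □

### B.10 Proof of Theorem 5

*Regression.* Let $L_2(g)=\mathbb E(g(x)-y)^2$. For $g\in\boldsymbol{\mathcal H}$ put $\xi_n^*=g(x_n)-y_n$. Since $\|\boldsymbol k_x\|\le1$,
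$$\|g_{n+1}-g\|^2-\|g_n-g\|^2\le-2\eta\xi_n(\xi_n-\xi_n^*)+\eta^2\xi_n^2\le-\eta(1-\eta)\xi_n^2+\eta(\xi_n^*)^2.$$
Sum over $n$, take expectations and use convexity. With $\tau=1/(\eta N)$ and $\eta\le1/2$, this gives
$$\mathbb EL_2(\hat f)\le(1+2\eta)\big(L_2(g)+\tau\|g\|^2\big).$$
For the $g$ that Proposition 1 associates with $f^*$, the last factor is at most $L_2(f^*)+\kappa\tau^\alpha$. Since $L_2(f^*)\le1$, the risk is at most $2\eta+2\kappa\tau^\alpha\le5\kappa N^{-\alpha/(1+\alpha)}$.

*Absolute loss.* The same expansion, with the subgradient inequality, gives for every $g$
$$\mathbb EL(\hat f)\le L(g)+\frac{\|g\|^2}{2\eta N}+\frac\eta2.$$
Given $f\in\mathcal F$, apply Proposition 1 with $\tau=1/N$. Then $\|g\|^2\le N^{1-\alpha}$ and $L(g)\le L(f)+\sqrt\kappa N^{-\alpha/2}$, which proves the upper bound.

*Lower bounds.* For bounded forms these are the case $Q=2M$ of Theorem 4. For the Schatten classes, let $\sigma$ be a random sign tensor on $S=[k]^M$, identified with a grid of basis vectors. Each unfolding is a $k\times k^{M-1}$ random sign matrix, so
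$$\mathbb E\|M_m(\sigma)\|_p\le k^{1/p}\,\mathbb E\|M_m(\sigma)\|_\infty\le3k^{1/p+(M-1)/2}=3|S|^{\alpha/2}.$$
Put $\gamma=|S|^{-\alpha/2}/(24M)$. By Markov's inequality, $\gamma\sigma\in\mathcal F$ with probability at least $7/8$. Apply Lemma 2 with $w=1$, choosing the least $k$ for which $|S|\ge8N$ and $|S|^{1+\alpha}\ge8N$, respectively. □
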